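\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\cond}{\,|\,}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\btil}{\tilde{b}}
\newcommand{\kbar}{\bar{\kappa}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Common Information and Hidden Causes in Coupled Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
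The {\em Directed Information} between two components of a diffusion process need not
reflect any influence of one on the other, since both may be driven by a hidden cause. We
determine when such an explanation exists, and how much information the cause must carry.
The diffusions considered have unit diffusion matrix, a fixed starting point, a finite
horizon $T$, and a smooth drift $b$ that grows at most linearly, as does each of its
derivatives. The answers are governed by the non-reciprocal part of the coupling,
$F=\nabla_2b_1-(\nabla_1b_2)'$. Wyner's {\em Common Information} between the two paths is
finite if and only if $F$ vanishes. In general, the least information that a random
variable must carry about the paths, in order to reduce their conditional mutual
information to $\epsilon$, is
\[
\Big(\frac1\pi\,\E\int_0^T\|F(X(t))\|_1\,dt+o(1)\Big)\log\frac1\epsilon
\quad\text{as }\epsilon\downarrow0,
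\]
where $\|\cdot\|_1$ is the trace norm. We also consider hidden causes that are independent
of the noise and act on each component through a square-integrable drift. Such a cause can
make one drift of our class reproduce the law of another exactly when the two have the same
$F$. For linear drifts it follows that a one-way flow of directed information cannot be due
to such a cause alone, but is always consistent with influence in the opposite direction
only.

Keywords: Causality, Common Information, Diffusions, Directed Information, Hidden
Variables, Non-reciprocal Coupling.

2020 MSC: 60J60 62D20 82C31 94A17
\end{abstract}

\section{Introduction} \label{se:intro}

{\em Directed Information} and {\em Common Information} measure the dependency between two
stochastic processes from opposite points of view. The first \cite{mass}, like the closely
related transfer entropy \cite{schr}, attributes the dependency to exchanges between the
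processes. The second \cite{wyne} attributes it to a third variable, in the spirit of
Reichenbach's common causes \cite{reic}, and asks how much that variable has to know.
Before directed information is taken as evidence of influence, one should know whether the
second account is available.

This paper settles the question for the components $X_1\in\R^{n_1}$ and $X_2\in\R^{n_2}$ of
the diffusion process
\begin{equation}
dX=b(X)\,dt+dW,\qquad X(0)=0,\qquad 0\le t\le T<\infty, \label{eq:sde}
\end{equation}
where $W$ is a standard Brownian motion in $\R^n$ and $n=n_1+n_2$. The following hypothesis
is in force throughout:
\begin{enumerate}
\item[(H1)] $b:\R^n\to\R^n$ is infinitely differentiable, and $b$ and each of its partial
derivatives are $O(1+|x|)$.
\end{enumerate}
Let $\nabla_jb_i$ be the Jacobian matrix of $b_i$ with respect to $x_j$, and let
\begin{equation}
F=F^b=\nabla_2b_1-(\nabla_1b_2)'. \label{eq:F}
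\end{equation}
As in Physics, we call the coupling {\em reciprocal} if $F\equiv0$.

Regarding $X$, $X_1$ and $X_2$ as path-valued random variables, we define
\begin{equation}
\cc(\epsilon)=\inf\{I(Z;X):\ I(X_1;X_2\cond Z)\le\epsilon\},\qquad\epsilon\ge0,
\label{eq:wyner}
\end{equation}
where $Z$ ranges over random variables with values in Polish spaces, defined on extensions
of the probability space. $\cc(0)$ is Wyner's common information, and $\cc(\epsilon)$ is
its relaxed variant \cite{suga,wyne}.

The constraint in (\ref{eq:wyner}) is a constraint on directed information. By F\"ollmer's
theorem \cite{foll}, a law with finite divergence from Wiener measure is that of a Brownian
motion with a drift $v$, adapted to the path, and the divergence is $\half\E\int|v|^2dt$.
If $I(Z;X)<\infty$ this applies to the $Z$-conditional laws of $X$, $X_1$ and $X_2$.
Subtracting the last two divergences from the first gives
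\begin{equation}
I(X_1;X_2\cond Z)=D_{2\to1|Z}+D_{1\to2|Z},\quad
D_{j\to i|Z}=\half\E\int_0^T\big|v_i-\E(v_i\cond Z,\cf_i(t))\big|^2dt, \label{eq:dirinf}
\end{equation}
where $v$ is the $Z$-conditional drift of $X$, and $\cf_i$ is the filtration of $X_i$. For
constant $Z$ we have $v=b(X)$, and we write $D_{j\to i}$. When $b$ is linear this is the
directed information evaluated by Newton \cite{newt}. So $\cc(\epsilon)$ is the least
information with which a hidden variable can account for all but $\epsilon$ of the directed
information.

Newton argues that directed information measures influence when the two components form a
closed Markov system. He points out that a third component can produce transfer entropy
where there is no influence, and proposes a remedy that requires the whole system to be
known. Our question is what can be concluded when nothing is known about the third
component. The graphical theories of \cite{kekm,moha} describe which graphs with hidden
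vertices imply the same conditional independencies. Identification of causal effects has
been obtained from additional structure, such as linearity with graphical conditions
\cite{gasa}, or an instrumental process \cite{pemk}. Here the dimension and dynamics of the
hidden cause are arbitrary, and it is required to reproduce the entire law of $X$.

There are two main results. Section \ref{se:hidden} finds all the drifts $\btil$ satisfying
(H1) that reproduce the law of (\ref{eq:sde}) with the help of a hidden cause: they are
those for which $F^{\btil}=F^b$ (Theorem \ref{th:mech}). The cause is assumed to be
independent of the noise, and to act on each component through a square-integrable drift;
hidden processes that share noise with $X$ are not covered. The construction shows that
$\cc(0)<\infty$ if the coupling is reciprocal. If it is not, the law of $X$ is not even a
mixture of absolutely continuous product measures. Section \ref{se:common} shows that
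$\cc(\epsilon)$ then diverges logarithmically, and evaluates the coefficient
(Theorem \ref{th:log}).

Common information is known explicitly for few distributions; see \cite{yuta} for a survey.
For Gaussian vectors, Sula and Gastpar \cite{suga} express $\cc(\epsilon)$ in terms of
canonical correlations, and their formula suggests the linear case of Theorem \ref{th:log}.
Its growth for Gaussian vectors whose joint law is singular, or nearly so, is studied in
\cite{hldf}. The divergence found here has another origin: the law of $X$ is equivalent to
the product of its marginals, and $I(X_1;X_2)$ is finite.

The proofs draw on several known ideas. Conditioning a diffusion on noisy observations adds
a gradient to its drift (see, for example, \cite{mine}), and the curl of the drift is one of
Clark's invariants of diffusions having the same bridges \cite{clar}. We design observations
that remove a {\em prescribed} gradient. They rest on a multiscale decomposition, similar in
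purpose to the dyadic one of Li and El Gamal \cite{liel}. The obstruction in section
\ref{se:obstruct} comes from the discontinuity of L\'evy's area \cite{lyon}, which we expose
by a variant of McShane's example \cite{mcsh}. The lower bound on $\cc(\epsilon)$ uses the
imaginary part of the cross-spectrum, which Nolte et al.\ \cite{nolt} proposed as a defence
against instantaneous mixing of signals. The upper bound uses the Hubbard--Stratonovich
transformation \cite{hubb}, and its logarithm is that of triangular truncation \cite{kwpe}.

We use the following notation:
\begin{itemize}
\item $\bW$ is Wiener measure on $C([0,T];\R^n)$, and $P^b$ is the law of (\ref{eq:sde}).
  These measures are equivalent, and
  $p^b=dP^b/d\bW=\exp(\int b\cdot dX-\half\int|b|^2dt)$.
\item $\cd(P\cond Q)$ is the Kullback--Leibler divergence, and $H$ is Shannon entropy.
  Logarithms are natural.
\item $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and
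  Hilbert--Schmidt norms.
\item $\gamma_\sigma$ is the density of $N(0,\sigma^2I_n)$.
\item Superscripts $\alpha,\beta$ denote scalar coordinates.
\item $K$ is a constant, depending only on $n$, $T$ and the drifts, whose value can change
  from line to line.
\end{itemize}

\section{Diffusions with a Hidden Cause} \label{se:hidden}

Let $\btil$ be a second drift satisfying (H1). A {\em realisation of $P^b$ with mechanism
$\btil$} consists of a filtration $\cf$, a standard $\cf$-Brownian motion $\tilde W$, an
$\cf(0)$-measurable random variable $Z$ with values in a Polish space, and an adapted
process $X$ with law $P^b$, such that
\begin{equation}
dX_i=\big(\btil_i(X)+u_i(t,Z,X_i)\big)dt+d\tilde W_i\quad(i=1,2),\qquad
\int_0^T|u|^2dt<\infty\ \text{a.s.} \label{eq:real}
\end{equation}
Here $u_i$ is measurable, and depends on the path $X_i$ only up to time $t$. The realisation
has {\em finite energy} if $\E\int_0^T|u|^2dt<\infty$.

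$Z$ can be the whole path of any hidden process that evolves independently of $\tilde W$.
The components influence each other only through $\btil$, so $\btil=0$ means that there is
no influence. The independence of $Z$ and $\tilde W$ cannot simply be dropped: the choice
$Z=W$ determines $X$, and would make every mechanism possible.

\subsection{A Measurement that Makes a Potential Quadratic} \label{se:measure}

Let $\varphi\in C^2(\R^n)$ satisfy $\|\nabla^2\varphi\|\le\lambda^2$ everywhere, where
$\lambda>0$. For $\theta\in(0,1/4]$, $k\in\{1,2,\ldots\}$ and $y\in\R^n$, let
\begin{equation}
\sigma_k=\theta^k/\lambda,\qquad \kbar=\sigma_k^{-2},\qquad
z=y+\sigma_k^2\nabla\varphi(y). \label{eq:output}
\end{equation}
Since $\sigma_k\lambda\le1/4$, we have, for any $x$,
\begin{equation}
\kbar^{1/2}|x-z|\le 2|x-y|/\sigma_k+|\nabla\varphi(x)|/(4\lambda). \label{eq:offset}
\end{equation}

\begin{proposition} \label{pr:measure}
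There is a $\theta$, depending only on $n$, such that for all $(\varphi,\lambda)$ as above
there are probability densities $\ell(k,y\cond x)$ in $(k,y)$, indexed by $x\in\R^n$, with
the following properties:
\begin{enumerate}
\item[(i)] for each $(k,y)$, the function $x\mapsto e^{\varphi(x)}\ell(k,y\cond x)$ is a
constant multiple of $\exp(-\half\kbar|x-z|^2)$;
\item[(ii)] $\ell(k,y\cond x)\le2^{n+1-k}\gamma_{2\sigma_k}(x-y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By scaling we can take $\lambda=1$. Let
$R(y,x)=\varphi(x)-\varphi(y)-\nabla\varphi(y)\cdot(x-y)$, so that $|R|\le\half|x-y|^2$ and
$|\nabla_xR|\le|x-y|$. Any function of the form
\[
\ell(k,y\cond x)=v_k(y)\,e^{-R(y,x)}\gamma_{\sigma_k}(x-y),\qquad 0\le v_k\le2^{1-k},
\]
satisfies (i) and (ii). It remains to choose the $v_k$ so that $\sum_kA_kv_k\equiv1$, where
$A_kv(x)=\int v(y)e^{-R(y,x)}\gamma_{\sigma_k}(x-y)dy$. The bounds on $R$, and
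differentiation of the kernel in $x$, show that for some $K_1$ depending only on $n$,
\begin{equation}
|A_kv-v|\le K_1\big(\theta^k\Lip(v)+\theta^{2k}\sup|v|\big),\qquad
\Lip(A_kv)\le K_1\theta^{-k}\sup|v|. \label{eq:Ak}
\end{equation}
Let $v_1=1/2$ and $v_{k+1}=2^{-k-1}+v_k-A_kv_k$. Suppose that $0\le v_j\le2^{1-j}$ for
$j\le k$. Then $\Lip(v_k)\le2K_1\sum_{1\le j<k}(2\theta)^{-j}\le4K_1(2\theta)^{1-k}$, and so
\[
|A_kv_k-v_k|\le K_1(8K_1\theta+2\theta^2)2^{-k}\le2^{-k-1}
\]
if $\theta$ is small enough. Thus $0\le v_{k+1}\le2^{-k}$, and the bounds hold for all $k$.
Finally, $\sum_{k\le m}A_kv_k=1-2^{-m-1}-v_{m+1}\to1$.
\end{proof}

To {\em measure $x$ with parameters $(\varphi,\lambda)$} will mean to draw $(k,y)$ from
$\ell(\cdot\cond x)$, and to return the pair $(\kbar,z)$ of (\ref{eq:output}). The recursion
for $v_k$ is explicit, so $\ell$ depends measurably on any parameters in
$(\varphi,\lambda)$.

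\subsection{A Hidden Cause for a Gradient Drift} \label{se:trap}

Suppose that $b-\btil=\nabla U$, and let
$V=\half\Delta U+\half|\nabla U|^2+\btil\cdot\nabla U$. The functions $U$ and $V$, and their
derivatives, are $O(1+|x|^2)$. By It\^o's formula,
\begin{equation}
p^b=p^{\btil}\exp\Big(U(X(T))-U(0)-\int_0^TV(X(t))\,dt\Big). \label{eq:ratio}
\end{equation}
For a constant $B\ge1$, and for $\kappa\ge1$ and $z\in\R^n$, let
\begin{align*}
c_*(x)&=U(x)+B(1+|x|^2),\\
\rho(\kappa,z,x)&=\kappa^{1/2}\big(1+|z|^2+\kappa|x-z|^2\big),\\
c(\kappa,z,x)&=B\rho(\kappa,z,x)-\kappa\,\btil(x)\cdot(x-z)-V(x).
\end{align*}
We have $\kappa^{1/2}(1+|x|)^2\le K\rho$ and $\kappa(1+|x|)|x-z|\le K\rho$. So, by (H1), the
function $c-B\rho$ is bounded by $K\rho$, and its first two $x$-derivatives are bounded by
$K\kappa^{1/2}\rho$, with $K$ independent of $B$. Also $|\nabla\rho|\le\kappa^{1/2}\rho$ and
$\|\nabla^2\rho\|\le2\kappa\rho$. We can therefore fix $B$ so that
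\begin{equation}
\rho\le c\le K\rho,\qquad|\nabla\log c|\le K\kappa^{1/2},\qquad
\|\nabla^2\log c\|\le K\kappa, \label{eq:cbnd}
\end{equation}
and so that $c_*\ge1+|x|^2$. The first two derivatives of $\log c_*$ are then bounded.

Given the path $X$, we make a sequence of measurements, working backwards in time. Let
$K_0\ge2B$ be a constant large enough for Proposition \ref{pr:measure} to apply to each of
them. Every measurement then returns a value $\kbar\ge4B^2$.

To begin, let $\tau_0=T$, draw a Poisson variable $\nu$ of mean $c_*(X(T))$, and obtain
$(\kbar_0,z_0)$ by measuring $X(T)$ with parameters
\[
\varphi(x)=\nu\log c_*(x)-B|x|^2,\qquad\lambda=K_0(1+\nu).
\]
Step $j\ge0$ starts from $(\tau_j,\kbar_j,z_j)$. For $t\le\tau_j$, let $\kappa_j$ solve
\begin{equation}
\dot\kappa_j=\kappa_j^2-2B\kappa_j^{3/2},\qquad\kappa_j(\tau_j)=\kbar_j, \label{eq:kappa}
\end{equation}
and let
\[
c_j(t,x)=c(\kappa_j(t),z_j,x),\qquad h_j(t,x)=\exp\big(-\half\kappa_j(t)|x-z_j|^2\big).
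\]
The right-hand side of (\ref{eq:kappa}) vanishes at $4B^2$, is positive above it, and is at
least $\kappa_j^2/2$ above $16B^2$. Hence
\begin{equation}
4B^2\le\kappa_j(t)\le\min\{\kbar_j,\,K/(\tau_j-t)\},\qquad0\le t<\tau_j. \label{eq:kbnd}
\end{equation}
Draw a Poisson process on $(0,\tau_j)$ with intensity $c_j(t,X(t))$. If it has no points,
set $J=j+1$ and $\tau_J=0$, and stop. Otherwise let $\tau_{j+1}$ be its largest point, and
obtain $(\kbar_{j+1},z_{j+1})$ by measuring $X(\tau_{j+1})$ with parameters
\[
\varphi=\log\big(c_j(\tau_{j+1},\cdot)\,h_j(\tau_{j+1},\cdot)\big),\qquad
\lambda=K_0\kappa_j(\tau_{j+1}).
\]
Let $Z$ be the list comprising $\nu$, the times $\tau_j$, and the outcomes $(k_j,y_j)$ of
the measurements. On $(\tau_{j+1},\tau_j]$ let $\kappa(t)=\kappa_j(t)$ and $z(t)=z_j$. These
two processes are functions of $Z$ alone.

\begin{proposition} \label{pr:trap}
If $b$ and $\btil$ satisfy (H1) and $b-\btil$ is a gradient, then $J<\infty$ almost surely,
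and
\begin{equation}
dX=\big(\btil(X)-\kappa(t)(X-z(t))\big)dt+d\tilde W,\qquad
\E\int_0^T\kappa^2|X-z|^2dt<\infty, \label{eq:trap}
\end{equation}
where $\tilde W$ is a standard Brownian motion in the filtration
$\sigma(Z,X(s),\,s\le t)$.
\end{proposition}

\begin{proof}
We first bound the number of steps. Fix $\delta\in(0,1/10)$ with $\theta^{-4\delta}<2$, and
let
\[
M=1+\sup_t|X(t)|+\sup_{s<t}\frac{|X(t)-X(s)|}{(t-s)^{(1-\delta)/2}},\qquad
\eta_j=M+\kbar_j^{1/2}|X(\tau_j)-z_j|.
\]
All moments of $M$ are finite, and $|z_j|\le\eta_j$. With $s=\tau_j-t$, it follows from
(\ref{eq:cbnd}) and (\ref{eq:kbnd}) that
\begin{equation}
\kappa_j(t)|X(t)-z_j|^2\le K\eta_j^2s^{-\delta},\qquad
c_j(t,X(t))\le K\eta_j^2s^{-1/2-\delta}. \label{eq:step}
\end{equation}
Let $N_j$ be the value of $|x-y|/\sigma_k$ in the measurement made at $\tau_j$. By
Proposition \ref{pr:measure}(ii), its fourth moment is at most $K$, conditionally on $X$ and
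on everything drawn before that measurement. For the measurement at $\tau_{j+1}$ we have
$|\nabla\varphi(x)|/\lambda\le K+|x-z_j|$. So (\ref{eq:offset}) gives
\[
\eta_0\le2N_0+KM,\qquad\eta_{j+1}\le\tfrac14\eta_j+2N_{j+1}+KM.
\]
For a sequence $(a_j)$ write $\Sigma_m(a)=\E(\sum_{j<\min(J,m)}a_j\cond X)$. Taking fourth
powers, we see that $\Sigma_m(\eta^4)$ is finite and at most
$\Sigma_m(\eta^4)/32+KM^4\Sigma_m(1)$. Thus
\begin{equation}
\Sigma_m(\eta^4)\le KM^4\,\Sigma_m(1). \label{eq:wald}
\end{equation}
By Markov's inequality there is a constant $K_2$ for which
$\Sigma_m(1_{\{\eta\le K_2M\}})\ge\half\Sigma_m(1)$. Let $s_*$ be a sufficiently small
constant multiple of $M^{-8}$. By (\ref{eq:step}), a step that starts with
$\eta_j\le K_2M$ has conditional probability at least $1/2$ of being either the last, or of
length at least $s_*$. At most $1+T/s_*$ steps can be of these two kinds. Therefore
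$\Sigma_m(1)\le4(1+T/s_*)\le KM^8$ for all $m$, and $J<\infty$ almost surely.

Next we bound the energy. By (\ref{eq:kbnd}) and (\ref{eq:step}), the contribution of step
$j$ to $\int\kappa^2|X-z|^2dt$ is at most
\[
K\eta_j^2\int_0^T\min\{\kbar_j,1/s\}\,s^{-\delta}ds\le K\eta_j^2\kbar_j^{\delta}
\le K(\eta_j^4+\kbar_j^{2\delta}).
\]
Now $\kbar_{j+1}\le K(\tau_j-\tau_{j+1})^{-2}\theta^{-2k_{j+1}}$. On $\{j+1<J\}$, the
conditional density of $\tau_j-\tau_{j+1}$ is bounded by the intensity in (\ref{eq:step}).
So, given $X$ and everything drawn up to the start of step $j$, the mean of
$\kbar_{j+1}^{2\delta}1_{\{j+1<J\}}$ is at most
\[
K\eta_j^2\int_0^Ts^{-1/2-5\delta}ds\,\sum_k2^{-k}\theta^{-4\delta k}\le K\eta_j^2.
\]
Similarly $\E(\kbar_0^{2\delta}\cond X)\le K\E(1+\nu\cond X)\le KM^2$. Together with
(\ref{eq:wald}), these bounds give $\E(\int\kappa^2|X-z|^2dt\cond X)\le KM^{12}$, which is
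integrable.

It remains to find the $Z$-conditional law of $X$. Fix a value of $Z$, and let $\propto$
denote equality up to a factor depending only on that value. The $X$-conditional density of
$Z$, with respect to counting and Lebesgue measures, is
\[
\Lambda=\frac{e^{-c_*(X(T))}c_*(X(T))^\nu}{\nu!}\,\ell_0\,
\prod_{j=0}^{J-2}c_j(\tau_{j+1},X(\tau_{j+1}))\,\ell_{j+1}\,
\prod_{j=0}^{J-1}\exp\Big(-\int_{\tau_{j+1}}^{\tau_j}c_j\,dt\Big),
\]
where $\ell_j$ is the density of the measurement at $\tau_j$. By Proposition
\ref{pr:measure}(i), $e^{U-c_*}c_*^\nu\ell_0\propto h_0$ at $(T,X(T))$, and
$c_j\ell_{j+1}\propto h_{j+1}/h_j$ at $(\tau_{j+1},X(\tau_{j+1}))$. Since $X(0)$ is fixed,
\begin{equation}
e^{U(X(T))}\Lambda\propto\prod_{j=0}^{J-1}
\frac{h_j(\tau_j,X(\tau_j))}{h_j(\tau_{j+1},X(\tau_{j+1}))}
\exp\Big(-\int_{\tau_{j+1}}^{\tau_j}c_j\,dt\Big). \label{eq:tele}
\end{equation}
Let $u=-\kappa(X-z)$. Within step $j$, It\^o's formula and (\ref{eq:kappa}) give
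\begin{align*}
d\log h_j(t,X(t))&=u\cdot dX-\half\big(\dot\kappa|X-z|^2+n\kappa\big)dt,\\
\half\dot\kappa|X-z|^2+c_j+V&=\half|u|^2+\btil\cdot u+B\kappa^{1/2}(1+|z|^2).
\end{align*}
Combining these with (\ref{eq:ratio}) and (\ref{eq:tele}), we obtain
\[
p^b\Lambda\propto\exp\Big(\int_0^T(\btil+u)\cdot dX-\half\int_0^T|\btil+u|^2dt\Big).
\]
For fixed $Z$ the drift $\btil+u$ is locally Lipschitz and of linear growth, so the
right-hand side is the density of the solution of the equation in (\ref{eq:trap}). By Bayes'
formula, this is the $Z$-conditional law of $X$.
\end{proof}

\begin{remark}
The hidden cause is a single harmonic trap, with random stiffness and centre. Taking
$\btil=0$ shows that, for every gradient drift satisfying (H1), $P^b$ is a mixture of
Gaussian diffusions whose $n$ scalar coordinates are independent.
\end{remark}

\subsection{The Obstruction} \label{se:obstruct}

Call a function of the path {\em separated} if it is $\bW$-almost surely equal to
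$\Phi(\phi_1(X_1),\phi_2(X_2))$, where $\phi_1$ and $\phi_2$ are measurable maps into
separable metric spaces, and $\Phi$ is continuous.

\begin{proposition} \label{pr:obstruct}
Let $b$ and $\btil$ satisfy (H1). If $P^b=\int P_z\,\mu(dz)$, where each $P_z$ has a
separated density $q_z$ with respect to $P^{\btil}$, then $F^b=F^{\btil}$.
\end{proposition}

\begin{proof}
We work under $\bW$. Let $a=b-\btil$ and $G=\nabla a-(\nabla a)'$, and fix a coordinate
$\alpha$ of the first component and a coordinate $\beta$ of the second. We must show that
$G^{\alpha\beta}\equiv0$.

Divide $[0,T]$ into $N$ blocks of length $2\delta$, with left endpoints $t_k$. Let $\xi_k$
and $\eta_k$ be the increments of $X$ over the first and second halves of block $k$, and let
\[
A_k=G^{\alpha\beta}(X(t_k))\,(\eta_k^\alpha\xi_k^\beta-\xi_k^\alpha\eta_k^\beta).
\]
To {\em swap} a block is to exchange the increment processes of its two halves. Swapping
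block $k$ preserves $\bW$, leaves the path unchanged outside the interior of that block, and
reverses the sign of $A_k$. Let $X^{(N)}$ be obtained from $X$ by swapping every block with
$A_k>0$.

The law of $X^{(N)}$ has $\bW$-density $\prod_k(1-\sgn A_k)$. Reflecting the increments of
$X_2$ in block $k$ reverses the sign of $A_k$, and does not affect the earlier factors.
Integrating out $X_2$, one block at a time from the last, thus shows that $X_1^{(N)}$ has
the same law as $X_1$. Likewise $X_2^{(N)}$ has the same law as $X_2$. Since $X^{(N)}\to X$
uniformly, Lusin's theorem shows that $\phi_i(X_i^{(N)})\to\phi_i(X_i)$ in probability, for
any $\phi_i$ as in the definition. So $q_z(X^{(N)})\to q_z(X)$ in probability for each $z$.

Choose $q$ to be jointly measurable. Along a subsequence, the convergence holds
$\mu\otimes\bW$-almost everywhere. Let $r=p^b/p^{\btil}=\int q_z\,\mu(dz)$. By Fatou's
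lemma, along this subsequence,
\begin{equation}
\liminf r(X^{(N)})\ge r(X)>0\quad\text{a.s.} \label{eq:fatou}
\end{equation}

We now evaluate the limit directly. The time integral in $\log r$ is continuous in the
uniform norm. With $x=X(t_k)$, the stochastic integral over block $k$ is
\[
\int a(X)\cdot dX=a(x)\cdot(\xi_k+\eta_k)+\int\big(\nabla a(x)(X-x)\big)\cdot dX+e_k,
\qquad\E|e_k|\le K\delta^{3/2}.
\]
The same expansion holds after the block is swapped, because swapping preserves $\bW$. The
integral on the right is $\eta_k'\nabla a(x)\xi_k$, plus two iterated integrals over the
half-blocks, which are exchanged by the swap. Hence
\[
\log r(X^{(N)})-\log r(X)+\sum_k1_{\{A_k>0\}}\,\eta_k'G(X(t_k))\xi_k\to0
\quad\text{in probability}.
\]
The terms of $\eta_k'G\xi_k$ with indices $\alpha$ and $\beta$ add up to $A_k$. Each of the
other non-zero terms is odd in the increments of a third coordinate. So, given the path up
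to $t_k$, the $k$'th summand has the same mean as $\max(A_k,0)$. This is
$2c\delta|G^{\alpha\beta}(X(t_k))|$, for an absolute constant $c>0$. The summands have
second moments of order $\delta^2$, and so
\[
\log r(X^{(N)})\to\log r(X)-c\int_0^T|G^{\alpha\beta}(X(t))|\,dt\quad\text{in probability}.
\]
By (\ref{eq:fatou}) the last integral vanishes almost surely. Since $G$ is continuous,
$G^{\alpha\beta}\equiv0$.
\end{proof}

\subsection{The Possible Mechanisms} \label{se:mech}

\begin{theorem} \label{th:mech}
If $b$ and $\btil$ satisfy (H1), then the following are equivalent:
\begin{enumerate}
\item[(i)] $F^b=F^{\btil}$;
\item[(ii)] $P^b$ has a finite-energy realisation with mechanism $\btil$;
\item[(iii)] $P^b$ has a realisation with mechanism $\btil$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and let $a=b-\btil$ and $a^\circ(x)=(a_1(x_1,0),a_2(0,x_2))$. If $\alpha$ and
$\alpha'$ belong to one component and $\beta$ to the other, then
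\[
\partial_\beta(\partial_\alpha a^{\alpha'}-\partial_{\alpha'}a^\alpha)
=\partial_\alpha\partial_{\alpha'}a^\beta-\partial_{\alpha'}\partial_\alpha a^\beta=0.
\]
So $a-a^\circ$ has a symmetric Jacobian, and is a gradient. Proposition \ref{pr:trap},
applied to $b$ and $\btil+a^\circ$, gives (ii) with $u=a^\circ(X)-\kappa(X-z)$.

Clearly (ii) implies (iii). Assume (iii), and let $P_z$ be the law of $X$ given $Z=z$. It is
the law of a process of diffusion type, whose drift $v=\btil+u$ is almost surely
square-integrable. Such a law is absolutely continuous with respect to $\bW$; its density is
$\exp(\int v\cdot dX-\half\int|v|^2dt)$ where $\int|v|^2dt<\infty$, and zero elsewhere
\cite[Section 7.2]{lish}. Therefore
\begin{equation}
\frac{dP_z}{dP^{\btil}}=L_1L_2\exp\Big(-\int_0^T\btil(X)\cdot u\,dt\Big),\quad
L_i=\exp\Big(\int_0^Tu_i\cdot dX_i-\half\int_0^T|u_i|^2dt\Big), \label{eq:condens}
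\end{equation}
where $L_i$ and $u_i$ are set to zero if $\int|u_i|^2dt=\infty$. This density is separated:
take $\phi_i(X_i)=(X_i,L_i,u_i)$, with the $L^2[0,T]$ metric on the last entry. Proposition
\ref{pr:obstruct} gives (i).
\end{proof}

\begin{corollary} \label{co:finite}
If (H1) holds, then the following are equivalent: (a) the coupling is reciprocal;
(b) $\cc(0)<\infty$; (c) $P^b$ is a mixture of laws that are absolutely continuous with
respect to $\bW$, and under which $X_1$ and $X_2$ are independent.
\end{corollary}

\begin{proof}
Under (a) there is a finite-energy realisation with $\btil=0$. By (\ref{eq:condens}), $X_1$
and $X_2$ are independent given $Z$, and
$I(Z;X)\le\E\cd(P_Z\cond\bW)=\half\E\int|u|^2dt<\infty$. Under (b), the conditional laws of
$X$ given a suitable $Z$ are as in (c). Finally, a product density is separated, so (c)
implies (a) by Proposition \ref{pr:obstruct} with $\btil=0$.
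\end{proof}

\begin{corollary} \label{co:direction}
Let (H1) hold.
\begin{enumerate}
\item[(i)] If $D_{1\to2}=0<D_{2\to1}$, then $P^b$ has no realisation with mechanism $0$.
\item[(ii)] Suppose that $b$ is linear, or that $n_1=1$ and each derivative of $b$ of
positive order is bounded. Then $P^b$ has a finite-energy realisation with $\btil_1=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $P^b$ is equivalent to the product measure $\bW$, (\ref{eq:dirinf}) shows that
$D_{j\to i}=0$ if and only if $\nabla_jb_i\equiv0$. In (i), therefore,
$F=\nabla_2b_1\not\equiv0$. In (ii), take $\btil_2(x)=-F'x_1$ if $b$ is linear, and
$\btil=b-\nabla\int_0^{x_1}b_1(y,x_2)dy$ otherwise. In both cases $\btil$ satisfies (H1),
and $F^{\btil}=F^b$.
\end{proof}

In the realisation of part (ii), $X_1$ is a function of $Z$ and $\tilde W_1$, and so is
independent of the noise $\tilde W_2$. Measures of influence based on noise sources, such as
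that of \cite[Section 3.2]{newt}, thus vanish in this realisation however large $D_{2\to1}$
may be. They are not determined by the law of the observed components.

\section{The Common Information} \label{se:common}

If the coupling is not reciprocal then some directed information survives conditioning on
any $Z$ with $I(Z;X)<\infty$. This section finds how much. Let
\begin{equation}
\Gamma=\frac1\pi\,\E\int_0^T\|F(X(t))\|_1\,dt. \label{eq:Gamma}
\end{equation}

\begin{theorem} \label{th:log}
If (H1) holds, then $\cc(\epsilon)<\infty$ for all $\epsilon>0$, and
\[
\lim_{\epsilon\downarrow0}\frac{\cc(\epsilon)}{\log(1/\epsilon)}=\Gamma.
\]
\end{theorem}

For example, if $n_1=n_2=1$ and $b$ is linear with matrix $(b_{ij})$, then
$\Gamma=T|b_{12}-b_{21}|/\pi$. Since $\cc$ is non-increasing, the theorem follows from
Propositions \ref{pr:lower} and \ref{pr:upper} below.

Both proofs use a coarse description of the path. Divide $[0,T]$ into {\em cells} $[s,s+h]$
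of equal length $h\le1$. For each cell, let $\zeta(s)$ be $X(s)$ rounded coordinatewise to
$h\mathbb{Z}$, and let $\zeta$ be the list of these values. Then $H(\zeta)<\infty$, and
$\zeta=(\zeta_1,\zeta_2)$, where $\zeta_i$ is a function of $X_i$. If $\phi$ is a $C^1$ map
into a Hilbert space, with derivative of polynomial growth, then
\begin{equation}
\E|\phi(X(t))-\phi(\zeta(s))|^2\le K_\phi h\quad\text{for }s\le t\le s+h. \label{eq:freeze}
\end{equation}
The symbols $O$ and $o$ will refer to limits in which $h$ is fixed. The constants $K$ do not
depend on $h$.

\subsection{The Lower Bound} \label{se:lower}

For a cell $[s,s+h]$ and $k\ge1$, let $\omega=2\pi k/h$ and
\[
\hat X(k)=h^{-1/2}\int_s^{s+h}e^{-\ii\omega(t-s)}dX(t).
\]

\begin{proposition} \label{pr:spectrum}
Let (H1) hold, let $\alpha$ and $\beta$ be coordinates of the first and second components,
and let $Y$ be a bounded, real, measurable function of $X(s)$. Then, as $m\to\infty$,
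\[
-2\sum_{k=1}^m\E\,Y\im\big(\hat X^\alpha(k)\overline{\hat X^\beta(k)}\big)
=\Big(\frac1\pi\,\E\,Y\!\int_s^{s+h}F^{\alpha\beta}(X(t))\,dt+o(1)\Big)\log m.
\]
\end{proposition}

\begin{proof}
Split each factor into its drift and noise parts. The product of the noise parts contributes
zero. The products of the drift parts contribute $O(1)$ in total, by Bessel's inequality.
Let
\[
N(t)=\int_s^te^{\ii\omega(r-s)}dW^\beta(r),\qquad\psi(t)=\E\,Yb^\alpha(X(t))N(t).
\]
If $\mathcal{L}$ is the generator of $X$, then It\^o's formula gives
\[
\dot\psi(t)=e^{\ii\omega(t-s)}\,\E\,Y\partial_\beta b^\alpha(X(t))
+\E\,Y\mathcal{L}b^\alpha(X(t))N(t).
\]
The last term tends to zero boundedly as $k\to\infty$, because $N(t)$ is bounded in $L^2$
and tends to zero weakly. The mean of $Y$ times the drift part of $\hat X^\alpha$ times the
conjugate noise part of $\hat X^\beta$ is
\begin{align*}
\frac1h\int_s^{s+h}e^{-\ii\omega(t-s)}\psi(t)\,dt
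&=\frac1{2\pi\ii k}\int_s^{s+h}\big(e^{-\ii\omega(t-s)}-1\big)\dot\psi(t)\,dt\\
&=\frac1{2\pi\ii k}\Big(\E\,Y\!\int_s^{s+h}\partial_\beta b^\alpha(X(t))\,dt+o(1)\Big),
\end{align*}
by integration by parts and the Riemann--Lebesgue lemma. The other cross term is the complex
conjugate of this expression, with $\alpha$ and $\beta$ exchanged. Taking imaginary parts
and summing over $k$ completes the proof.
\end{proof}

\begin{proposition} \label{pr:lower}
If (H1) holds, then
$\liminf_{\epsilon\downarrow0}\cc(\epsilon)/\log(1/\epsilon)\ge\Gamma$.
\end{proposition}

\begin{proof}
For each cell, choose a singular value decomposition $F(\zeta(s))=\sum_r\lambda_re_rf_r'$ as
a function of $\zeta(s)$. For each cell, each $r$, and each $k\le m$, form the two pairs
\[
\sqrt2\,\big(\re e_r'\hat X_1(k),\ \im f_r'\hat X_2(k)\big)\quad\text{and}\quad
\sqrt2\,\big(\im e_r'\hat X_1(k),\ -\re f_r'\hat X_2(k)\big).
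\]
List all these pairs as $(x_j,y_j)$, $1\le j\le d$, where $d=O(m)$. By Proposition
\ref{pr:spectrum} and (\ref{eq:freeze}),
\begin{equation}
\E\sum_jx_jy_j\ge\big(\Gamma-K\sqrt h-o(1)\big)\log m. \label{eq:mean}
\end{equation}
Fix $\delta>0$, and let $R=m^\delta$ and $\chi(x)=\max\{-R,\min\{x,R\}\}$. Every moment of
$x_j$ and $y_j$ is bounded uniformly in $j$ and $m$. So replacing $x_jy_j$ by
$\chi(x_j)\chi(y_j)$ changes the left-hand side of (\ref{eq:mean}) by $o(1)$.

Let $I(X_1;X_2\cond Z)\le\epsilon$, and let $Z'=(Z,\zeta)$. By the chain rule,
$I(X_1;X_2\cond Z')\le\epsilon$, and
\[
\E\cd(P_{X|Z'}\cond\bW)=I(Z';X)+\cd(P^b\cond\bW)\le I(Z;X)+K_h,
\]
where $K_h=H(\zeta)+\cd(P^b\cond\bW)<\infty$. For a fixed value of $Z'$, the $x_j$ are
linear functionals of $X_1$ and the $y_j$ are linear functionals of $X_2$. Under $\bW$ these
$2d$ functionals are independent standard Gaussian variables. Let $\mu_j$ be the conditional
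law of $(x_j,y_j)$ given $Z'$ and the earlier pairs, and let $\tilde\mu_j$ be the product of
its marginals. The data processing inequality and the chain rule give
\begin{equation}
\sum_j\E\cd(\mu_j\cond N(0,I_2))\le I(Z;X)+K_h,\qquad
\sum_j\E\cd(\mu_j\cond\tilde\mu_j)\le\epsilon. \label{eq:budget}
\end{equation}

Let $a_1$ and $a_2$ be the $\mu_j$-means of $\chi(x)$ and $\chi(y)$. Under $N(0,1)$, the
mean of $e^{a\chi(x)}$ equals that of $\cosh(a\chi(x))$, and so is at most $e^{a^2/2}$. The
variational formula for divergence, with the test function $a_1\chi(x)+a_2\chi(y)$, thus
shows that $\half(a_1^2+a_2^2)\le\cd(\mu_j\cond N(0,I_2))$. By Pinsker's inequality,
\[
\int\chi(x)\chi(y)\,d\mu_j\le a_1a_2+R^2\sqrt{2\cd(\mu_j\cond\tilde\mu_j)}
\le\cd(\mu_j\cond N(0,I_2))+R^2\sqrt{2\cd(\mu_j\cond\tilde\mu_j)}.
\]
We take expectations and sum over $j$, using (\ref{eq:mean}), (\ref{eq:budget}) and the
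Cauchy--Schwarz inequality:
\[
\big(\Gamma-K\sqrt h-o(1)\big)\log m\le I(Z;X)+K_h+m^{2\delta}\sqrt{2d\epsilon}.
\]
The left-hand side does not depend on $Z$. If $m=\lfloor\epsilon^{-1/(1+4\delta)}\rfloor$
then the last term is $O(1)$. So the lower limit is at least
$(\Gamma-K\sqrt h)/(1+4\delta)$, and we let $\delta$ and $h$ tend to zero.
\end{proof}

\subsection{The Upper Bound} \label{se:upper}

A {\em factorisation} of a function $S$ of the path is an identity $S=\langle f,g\rangle$,
in which $f$ and $g$ take values in a separable Hilbert space, $f$ is a measurable function
of $(\zeta,X_1)$, and $g$ is a measurable function of $(\zeta,X_2)$. Let $\cost(S)$ be the
infimum of $\half\E|f+g|^2$ over all factorisations. Forming direct sums, and replacing
$(f,g)$ by $(\lambda f,g/\lambda)$, we find that
\begin{equation}
\cost(S+S')\le\cost(S)+\cost(S'),\qquad
\cost\langle f,g\rangle\le2\big(\E|f|^2\,\E|g|^2\big)^{1/2}. \label{eq:cost}
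\end{equation}

\begin{proposition} \label{pr:cancel}
If $Q$ is a probability measure with $dQ/d\bW=e^S$ and $\cd(P^b\cond Q)\le\epsilon$, then
$\cc(\epsilon)\le H(\zeta)+\cost(S)$.
\end{proposition}

\begin{proof}
Let $S=\langle f,g\rangle$ be a factorisation, which we can take to be in $\ell^2$. Let
$Y=f+g+N$, where $N$ is an independent sequence of standard Gaussian variables, and let
$Z=(\zeta,Y)$. The $X$-conditional density of $Y$, with respect to the law of $N$, is
\[
\exp\big(\langle Y,f\rangle-\half|f|^2\big)\exp\big(\langle Y,g\rangle-\half|g|^2\big)
\,e^{-S},
\]
where the pairings with $Y$ are almost surely convergent series. The corresponding
divergence is $\half|f+g|^2$, so $I(Z;X)\le H(\zeta)+\half\E|f+g|^2$.

Suppose that $Z$ is generated in the same way from a path with law $Q$. The factor $e^{-S}$
then cancels the density of $Q$, and each value of $\zeta$ corresponds to a product set. So
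$Q_{X|Z}$ is a product measure. Mutual information is the least divergence from a product
measure, and hence
\[
I(X_1;X_2\cond Z)\le\E\cd(P_{X|Z}\cond Q_{X|Z})\le\cd(P_{XZ}\cond Q_{XZ})
=\cd(P^b\cond Q).\qedhere
\]
\end{proof}

\begin{proposition} \label{pr:upper}
If (H1) holds, then
$\limsup_{\epsilon\downarrow0}\cc(\epsilon)/\log(1/\epsilon)\le\Gamma$.
\end{proposition}

\begin{proof}
Divide each cell into $m$ intervals $[t_k,t_{k+1}]$ of length $\delta=h/m$, and let
$\Delta_kX=X(t_{k+1})-X(t_k)$. Let $Q$ be the law of the Euler scheme, whose drift on
$[t_k,t_{k+1})$ is $b(X(t_k))$. Its log-density is
\begin{equation}
S=\sum_kb(X(t_k))\cdot\Delta_kX-\frac\delta2\sum_k|b(X(t_k))|^2, \label{eq:euler}
\end{equation}
and
\[
\cd(P^b\cond Q)=\half\sum_k\E\int_{t_k}^{t_{k+1}}|b(X(t))-b(X(t_k))|^2dt\le K/m.
\]
We shall show that
\begin{equation}
\cost(S)\le\big(\Gamma+K\sqrt h+o(1)\big)\log m. \label{eq:goal}
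\end{equation}
The result then follows from Proposition \ref{pr:cancel}, on taking
$m=\lceil K/\epsilon\rceil$ and letting first $\epsilon$ and then $h$ tend to zero.

We begin by separating the variables in the drift. Let $a$ be a smooth function that is
$O(1+|x|^2)$, as is each of its derivatives. Let $\mathcal{H}$ be the Hilbert space of
functions $v$ on $\R^{n_2}$ for which $(1+|y|^2)^{-n}v(y)$ lies in the Sobolev space
$W^{n+3,2}$. Let $\phi(x_1)=a(x_1,\cdot)\in\mathcal{H}$, and let $\psi(x_2)\in\mathcal{H}$
represent evaluation at $x_2$. Then
\begin{equation}
a(x)=\langle\phi(x_1),\psi(x_2)\rangle. \label{eq:sobolev}
\end{equation}
By the bounds on $a$ and Sobolev's embedding, $\phi$ and $\psi$ are $C^2$ maps which, with
their first two derivatives, have polynomial growth. Taking $a=|b|^2$ and using
(\ref{eq:cost}), we see that the second sum in (\ref{eq:euler}) contributes $O(1)$ to the
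cost.

We treat the first sum one cell at a time, with $t_k=s+k\delta$ and $0\le k<m$. Let $L$ be
the $m\times m$ matrix with entries $L_{kl}=1_{\{l<k\}}$. Its non-zero singular values are
\[
\Big(2\sin\frac{(2k-1)\pi}{4m-2}\Big)^{-1},\qquad1\le k<m,
\]
and so
\begin{equation}
\delta\|L\|_1=(h/\pi+o(1))\log m. \label{eq:tri}
\end{equation}
The singular value decomposition gives $L=B_1'B_2$, where $\|B_i\|_2^2=\|L\|_1$ and
$\|B_i\|^2=\|L\|\le m$. Suppose that $\xi_k=\int_{t_k}^{t_{k+1}}(v\,dt+\sigma\,dW)$ are the
increments of a Hilbert-space valued It\^o process. The martingale parts are orthogonal, and
therefore
\begin{equation}
\big(\E|B_i\xi|^2\big)^{1/2}\le h\sup_t\big(\E|v|^2\big)^{1/2}
+\big(\delta\|L\|_1\big)^{1/2}\sup_t\big(\E\|\sigma\|_2^2\big)^{1/2}. \label{eq:ito}
\end{equation}

Applying (\ref{eq:sobolev}) to the coordinates of $b_1$, we can write
$b_1(x)\cdot w=\langle\phi(x_1)w,\psi(x_2)\rangle$, where $\phi(x_1)$ is now a linear map
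from $\R^{n_1}$ to $\mathcal{H}$. Let
\begin{align*}
\xi_k&=\phi(X_1(t_k))\Delta_kX_1, & \eta_k&=\psi(X_2(t_{k+1}))-\psi(X_2(t_k)),\\
\xi_k^\circ&=\phi(\zeta_1(s))\Delta_kX_1, & \eta_k^\circ&=\nabla\psi(\zeta_2(s))\Delta_kX_2.
\end{align*}
Since $\psi(X_2(t_k))=\psi(X_2(s))+(L\eta)_k$,
\begin{align*}
\sum_kb_1(X(t_k))\cdot\Delta_kX_1
&=\Big\langle\sum_k\xi_k,\psi(X_2(s))\Big\rangle+\langle B_1(\xi-\xi^\circ),B_2\eta\rangle\\
&\quad+\langle B_1\xi^\circ,B_2(\eta-\eta^\circ)\rangle+\langle\xi^\circ,L\eta^\circ\rangle.
\end{align*}
The first term on the right has cost $O(1)$. All four sequences are increments of It\^o
processes whose coefficients have mean square at most $K$. By (\ref{eq:freeze}), the
diffusion coefficients of $\xi-\xi^\circ$ and $\eta-\eta^\circ$ have mean square at most
$Kh$. So, by (\ref{eq:cost}), (\ref{eq:tri}) and (\ref{eq:ito}), the second and third terms
have cost at most $(Kh^{3/2}+o(1))\log m$. The fourth term is
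\[
\sum_{l<k}(\Delta_kX_1)'\,\nabla_2b_1(\zeta(s))\,\Delta_lX_2.
\]

The same argument applies to $\sum_kb_2(X(t_k))\cdot\Delta_kX_2$, with the components
exchanged. The two fourth terms add up to
\begin{equation}
\sum_{l<k}(\Delta_kX_1)'F(\zeta(s))\Delta_lX_2
+\sum_{l\ne k}(\Delta_kX_1)'\,\nabla_1b_2(\zeta(s))'\,\Delta_lX_2. \label{eq:main}
\end{equation}
The second sum here is a single product of increments over the whole cell, less $m$ diagonal
terms, each of cost at most $K\delta$. Its cost is therefore $O(1)$.

For the first sum in (\ref{eq:main}), write $F(\zeta(s))=E_1'E_2$ with
$\|E_i\|_2^2=\|F(\zeta(s))\|_1$, and use the factorisation
\[
f=(B_1\otimes E_1)(\Delta_kX_1)_k,\qquad g=(B_2\otimes E_2)(\Delta_kX_2)_k.
\]
As in (\ref{eq:ito}), the drift of $X$ contributes $O(1)$ to the $L^2$ norm of $f+g$. The
increments of $W_1$ and $W_2$ in the cell are independent of each other and of $\zeta(s)$,
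so the noise part of $f+g$ has mean square $2\delta\|L\|_1\E\|F(\zeta(s))\|_1$. By
(\ref{eq:tri}), the cost of this sum is at most
\[
\Big(\frac h\pi\,\E\|F(\zeta(s))\|_1+o(1)\Big)\log m.
\]
Summing over the $T/h$ cells, and using (\ref{eq:freeze}) once more, we obtain
(\ref{eq:goal}).
\end{proof}

\begin{remark}
The Euler laws converge to $P^b$ in total variation, and the proof of Proposition
\ref{pr:cancel} shows that each is a mixture of absolutely continuous product measures. So
no test based on finitely many sample paths can distinguish $P^b$ from all such mixtures;
the information carried by the hidden cause must be bounded. Theorem \ref{th:log} gives the
effect of such a bound. If $\Gamma>0$, the infimum of $D_{2\to1|Z}+D_{1\to2|Z}$ over all $Z$
with $I(Z;X)\le r$ is $\exp(-(1+o(1))\,r/\Gamma)$ as $r\to\infty$.
\end{remark}

\end{document}
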